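# A Short Undecidability Proof for the Inclusion of Visibly One-Counter Nets in One-Clock Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaas proved that, over finite timed words, it is undecidable whether the language of a deterministic visibly one-counter net without clocks is included in that of a one-clock timed automaton. We give a short proof of this theorem, in which the counter stores the length of a queue and the clock matches each write with a read. The timed automaton can be taken to be fixed, with four locations and four input letters.

## 1. Introduction

Language inclusion, $L(\mathcal A)\subseteq L(\mathcal B)$, asks whether a system $\mathcal A$ meets a specification $\mathcal B$. For timed automata it is undecidable in general [1], but over finite timed words it is decidable when $\mathcal B$ has one clock [7]. Emmi and Majumdar [5] claimed that decidability persists when $\mathcal A$ also has a stack. Their argument was found to be flawed [3], and Quaas [11] refuted the claim. She showed that the problem is undecidable already when $\mathcal A$ is a deterministic visibly one-counter net without clocks.

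The proof in [11], the only one we know of, encodes the successive configurations of a channel machine. Each configuration is padded with wildcard symbols to a guessed length and copied forward in time. The copying may insert spurious symbols, so the counter compares the lengths of the first and last configurations. The encoding is defined by nine conditions, with variants for the last configuration, and the violations of each are recognized by separate timed automata.

In this paper we encode no configurations. A timed word lists only the writes and reads performed on a queue, and the counter goes up on writes and down on reads. The clock ensures that each write has its own read one time unit later. The counter ensures that there are no more reads than writes. So every read matches a write, and the queue is error-free.

Several ingredients come from earlier work. Matching writes with reads at distance one, at the price of insertion errors, is an idea of Ouaknine and Worrell [8]; see also [2]. Removing the errors of such an encoding with a counter was done by Demri, Lazić and Sangnier [4] for Freeze LTL, and by Quaas [11] in the present setting. Splitting a queue computation into a condition on contents and a condition on lengths goes back to Post [10]. Our contribution is the observation that, with the first of these encodings, the queue length is all the counter needs to store. The only external result we use, beyond basic facts on finite automata, is Post's theorem on normal systems.

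## 2. Timed Automata with a Counter

We work with the models of [11]. A *timed word* over $\Sigma$ is a non-empty finite sequence of *events* $(\sigma_1,t_1)\dots(\sigma_n,t_n)$ with $\sigma_i\in\Sigma$ and real timestamps $0\le t_1\le\dots\le t_n$. Its *untiming* is $\sigma_1\dots\sigma_n$.

A *timed automaton* is a nondeterministic finite automaton, whose states are called *locations*, together with finitely many clocks. The clocks start at $0$ and advance with time. An edge reads one letter and may reset clocks to $0$. It may carry a *guard*, which is a conjunction of comparisons of clocks with natural numbers and must hold when the edge is taken. A timed word is accepted if some run on it leads from an initial location to an accepting one.

A *timed visibly one-counter automaton* also has a counter ranging over $\mathbb N$, initially $0$. Its alphabet is partitioned into *call*, *return* and *internal* letters.

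- An edge on a call letter performs $push$, which adds one to the counter.
- An edge on a return letter performs either $pop$, which subtracts one and is blocked at $0$, or $empty?$, which is enabled only at $0$ and changes nothing.
- An edge on an internal letter ignores the counter.

Acceptance does not depend on the final counter value. A *timed visibly one-counter net* is such an automaton without $empty?$ edges. A net without clocks is *deterministic* if it has one initial location and at most one edge for each location and letter.

## 3. Main Results

Throughout, $M=\{a,b\}$ is a set of *messages* and $\Sigma=\{{!a},{!b},{?a},{?b}\}$. The letters ${!m}$ are *writes* and serve as call letters. The letters ${?m}$ are *reads* and serve as return letters. There are no internal letters.

**Theorem 3.1.** *There is a one-clock timed automaton $\mathcal B$ over $\Sigma$, with four locations, for which the following problem is undecidable: given a deterministic timed visibly one-counter net $\mathcal A$ without clocks, is $L(\mathcal A)\subseteq L(\mathcal B)$?*

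This implies the first main theorem of [11], where $\mathcal B$ is part of the input. Two further results of [11] follow from the same construction, the first of them now with a fixed formula of Metric Temporal Logic (MTL).

**Corollary 3.2.** *There is an MTL formula $\psi$ for which the following problem is undecidable: given a deterministic timed visibly one-counter net $\mathcal A$ without clocks, does every word of $L(\mathcal A)$ satisfy $\psi$ in the pointwise semantics?*

**Corollary 3.3.** *It is undecidable whether a given one-clock timed visibly one-counter automaton accepts all timed words over $\Sigma$.*

Theorem 3.1 is proved in Sections 4.1 to 4.4, and the corollaries in Sections 4.5 and 5.

## 4. Undecidability Results

### 4.1. Normal Systems

Let $P\subseteq M^*\times M^*$ be a finite set of *rules*. We write $uy\Rightarrow yv$ for all $(u,v)\in P$ and $y\in M^*$.

**Theorem 4.1** (Post [9, 10]; stated in this form in [6, Proposition 1]). *Given $P$ and $\alpha,\beta\in M^+$, it is undecidable whether $\alpha\Rightarrow^*\beta$.*

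Fix such an instance. For $u=m_1\dots m_k\in M^*$, let ${!u}={!m_1}\dots{!m_k}$ and ${?u}={?m_1}\dots{?m_k}$. Define the regular language
$$K={!\alpha}\cdot\{\,{?u}\,{!v}\mid (u,v)\in P\,\}^*\cdot{?\beta}\ \subseteq\ \Sigma^+ .$$

A word over $\Sigma$ is a *queue word* if it has equally many writes and reads and, for every $j$, the $j$-th write precedes the $j$-th read and carries the same message. We call these two positions *partners*. Equivalently, the word can be executed on a fifo queue that is empty at the start and at the end, where ${!m}$ appends $m$ and ${?m}$ removes $m$ from the front.

**Lemma 4.2.** *We have $\alpha\Rightarrow^*\beta$ if and only if $K$ contains a queue word.*

*Proof.* The prefix ${!\alpha}$ takes the empty queue to the content $\alpha$. A block ${?u}\,{!v}$ can be executed exactly on the contents $uy$, and it leaves $yv$. The suffix ${?\beta}$ can be executed and leaves the queue empty exactly when the content is $\beta$. Thus the queue words in $K$ describe precisely the derivations of $\beta$ from $\alpha$. ∎

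### 4.2. Encoding Queue Words

Call a timed word *punctual* if it satisfies two conditions:

1. No two writes have the same timestamp.
2. For every event $({!m},t)$ there is an event $({?m},t+1)$.

**Lemma 4.3.** *Every non-empty queue word $\sigma_1\dots\sigma_n$ is the untiming of a punctual timed word.*

*Proof.* We choose $0=t_0<t_1<\dots<t_n$ from left to right. A write at position $j$ has *deadline* $t_j+1$. It is *pending* once $t_j$ has been chosen and until its partner has received a timestamp. We maintain the invariant that, after $t_i$ is chosen, all pending deadlines exceed $t_i$. This holds vacuously for $i=0$.

If $\sigma_i$ is a write, choose $t_i>t_{i-1}$ below all pending deadlines, which the invariant permits. The new deadline $t_i+1$ also exceeds $t_i$.

If $\sigma_i$ is a read, its partner is the oldest pending write. Let $t_i$ be the deadline of that write. Then $t_i>t_{i-1}$ by the invariant, and the writes that remain pending are younger, so their deadlines exceed $t_i$.

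The timestamps are strictly increasing, and every write has its partner exactly one time unit later. ∎

### 4.3. Excluding Spurious Reads

A punctual word may contain reads that match no write. Counting is enough to rule them out. Call a word over $\Sigma$ *safe* if none of its prefixes has more reads than writes. Every queue word is safe, since each read is preceded by its partner.

**Lemma 4.4.** *If the untiming of a punctual timed word is safe, then it is a queue word.*

*Proof.* Let the writes be $({!m_1},s_1),\dots,({!m_k},s_k)$, in order of occurrence. By condition 1, $s_1<\dots<s_k$. By condition 2, the word contains the events
$$({?m_1},s_1+1),\ \dots,\ ({?m_k},s_k+1).$$
Their timestamps are strictly increasing, so they are $k$ distinct reads and occur in this order. By safety, the word has at most $k$ reads, so there are no others. Hence the $j$-th read is $({?m_j},s_j+1)$. It comes after the $j$-th write and carries the same message. ∎

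**Example 4.5.** Let $\alpha=ab$ and $P=\{(a,b)\}$. The derivation $ab\Rightarrow bb$ is encoded by the punctual word
$$({!a},0.2)({!b},0.5)({?a},1.2)({!b},1.3)({?b},1.5)({?b},2.3).$$
Inserting $({?a},2.0)$ gives another punctual word, which wrongly suggests that $ab\Rightarrow bab$. It has four reads and three writes, so its untiming is not safe.

### 4.4. The Reduction

The automaton $\mathcal B$ has one clock $x$ and the locations $p,q_a,q_b,r$. The location $p$ is initial and the other three are accepting. Its edges are as follows, for each $m\in M$.

| From | Letters | Guard | Reset | To |
|---|---|---|---|---|
| $p$ | all | none | none | $p$ |
| $p$ | ${!m}$ | none | $x:=0$ | $q_m$ |
| $q_m$ | all | $x<1$ | none | $q_m$ |
| $q_m$ | all except ${?m}$ | $x=1$ | none | $q_m$ |
| $q_m$ | all | $x>1$ | none | $q_m$ |
| $q_m$ | ${!a},{!b}$ | $x=0$ | none | $r$ |
| $r$ | all | none | none | $r$ |

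**Lemma 4.6.** *$\mathcal B$ accepts exactly the timed words that are not punctual.*

*Proof.* To accept, a run must leave $p$ at some write $({!m},t)$, and it may choose any write. From then on, $x$ is the time elapsed since $t$. The run can reach $r$ if and only if a later write also has timestamp $t$. It can stay in $q_m$ until the end if and only if there is no event $({?m},t+1)$. These are the violations of conditions 1 and 2. ∎

*Proof of Theorem 3.1.* Construct a deterministic finite automaton for $K$, and label its write edges with $push$ and its read edges with $pop$. The result is a deterministic timed visibly one-counter net $\mathcal A$ without clocks. Its counter holds the number of writes so far minus the number of reads so far. Hence $\mathcal A$ accepts exactly the timed words whose untiming is safe and lies in $K$. Therefore
$$
\begin{aligned}
L(\mathcal A)\not\subseteq L(\mathcal B)
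&\iff \text{some punctual word has a safe untiming in } K &&\text{(Lemma 4.6)}\\
&\iff K \text{ contains a queue word} &&\text{(Lemmas 4.3, 4.4)}\\
&\iff \alpha\Rightarrow^*\beta &&\text{(Lemma 4.2)}.
\end{aligned}
$$
The last property is undecidable by Theorem 4.1, and $\mathcal B$ does not depend on $P$, $\alpha$ or $\beta$. ∎

### 4.5. Model Checking for MTL

We need only letters, Boolean connectives and the modality $\mathsf F_I\chi=\mathtt{true}\,\mathsf U_I\,\chi$. In the pointwise semantics of [11], $\mathsf F_I\chi$ holds at position $i$ if $\chi$ holds at some position $j>i$ with $t_j-t_i\in I$. A timed word satisfies a formula if the formula holds at its first position.

*Proof of Corollary 3.2.* Let
$$\chi=\bigvee_{m\in M}\Big({!m}\wedge\big(\mathsf F_{[0,0]}({!a}\vee{!b})\ \vee\ \neg\mathsf F_{[1,1]}\,{?m}\big)\Big),\qquad \psi=\chi\vee\mathsf F_{[0,\infty)}\chi .$$
The formula $\psi$ says that some write violates condition 1 or 2. By Lemma 4.6 it defines $L(\mathcal B)$, so Theorem 3.1 applies. ∎

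## 5. Universality for Visibly One-Counter Automata

*Proof of Corollary 3.3.* Any timed automaton over $\Sigma$ can be made into a timed visibly one-counter automaton with the same language. Label its write edges with $push$, and replace each read edge by two copies, one with $pop$ and one with $empty?$. At every counter value, the counter permits exactly one of the two copies.

Apply this to $\mathcal B$ and to a finite automaton for $\Sigma^*\setminus K$. Add a third automaton with an initial location $c$ and an accepting location $d$. At $c$ it loops with $push$ on writes and with $pop$ on reads, and it can move to $d$ on a read with $empty?$. At $d$ it loops on all letters, with the labels just described. This automaton accepts exactly the timed words whose untiming is not safe.

The disjoint union of the three automata uses one clock. It accepts the words that are in $L(\mathcal B)$ or outside $L(\mathcal A)$, where $\mathcal A$ is the net of Section 4.4. So it accepts all timed words if and only if $L(\mathcal A)\subseteq L(\mathcal B)$, that is, if and only if $\alpha\not\Rightarrow^*\beta$. ∎

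## 6. Conclusion and Open Problems

One clock can verify that every message written to a queue is read, and one counter without zero tests can verify that nothing else is read. Together these two checks give the undecidability of inclusion.

The net constructed in [11] switches only once from incrementing to decrementing. This property is not part of the theorem stated there, and our net does not have it in general. The decidability results of [11], in which the counters belong to the specification, are independent of the theorem proved here and are not reproved. We leave open whether Theorem 3.1 holds for a specification with fewer locations or letters.
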